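# Noise Forces Linear Structure in Layered Control of Quasi-Polynomial Systems with Additive Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layered control asks a detailed system to reproduce the output of a coarser model. Stamouli, Tsiamis, and Pappas posed this problem for nonlinear systems with process and measurement noise. They solved it for linear systems connected by a linear lift and left the nonlinear construction open. We prove that linear structure is unavoidable for layers that are polynomial in the states and their sines and cosines, with additive inputs and independent, integrable noises of bounded density. Whenever a causal policy keeps the expected output distance bounded, the distance from the joint state to one computable linear subspace is bounded in probability. For a linear upper layer, this yields an algebraic necessary condition. If it fails, the output distance over short windows grows at least as a power of time, for every interface and every fixed command sequence, however small the noise. The condition is also sufficient for a polynomial lower layer with stabilizable and observable linearization, provided the upper layer is detectable and the noises, commands, and initial states are bounded and small. We illustrate the results on a flexible mechanism and two vehicle models.

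## 1 Introduction

A layered architecture plans with a simple model and uses an interface to make a more detailed system follow it. Guarantees transfer between the layers through a bound on the distance between their outputs. For deterministic systems, such bounds come from simulation functions [2].

Stamouli, Tsiamis, and Pappas [1] extended this approach to two partially observed systems with independent Gaussian noises. Their framework allows nonlinear layers. Their construction covers linear layers that admit matrices $P,Q$ with

$$C^{(2)}P=C^{(1)},\qquad PA^{(1)}=A^{(2)}P+B^{(2)}Q. \tag{1}$$

They suggest two improvements: removing the second equation, and constructing stochastic simulation functions for nonlinear systems. Noise-free theory would replace $P$ by a nonlinear map, as in nonlinear output regulation [3].

We show that noise severely limits both improvements. We consider quasi-polynomial layers, which are built from polynomials, sines, and cosines, with additive inputs and nondegenerate independent noises. Our contributions are the following.

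- **A structure theorem.** Under any policy with bounded expected output distance, the joint state stays near a fixed linear subspace in probability (Theorem 1). Both layers may be nonlinear, and the policy may use arbitrary memory and randomness.
- **A lower bound.** If the upper layer is linear, this subspace must cover all its non-decaying modes. Otherwise the output distance grows at least as a power of time, and no stochastic simulation function exists (Theorem 2).
- **A converse.** Under stabilizability and observability assumptions, the condition is sufficient for polynomial lower layers with small bounded signals. It is also sufficient for lower layers with bounded nonlinear terms, at any noise level (Theorem 3). In both cases, a linear interface works whenever any interface does.
- **Sharpness.** The growth exponent cannot be made universal. Neither type of noise nor the additivity of the input can be dropped (Proposition 2).

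The proofs are collected in Appendix A.

**Related work.** Simulation functions give sufficient conditions for layering deterministic [2] and stochastic [1, 4] systems. A recent treatment of deterministic nonlinear systems is [5]. For linear systems, necessary and sufficient conditions for regulation are classical [6, 7], and our converse uses that theory. The new part of this paper is the necessity of *linear* conditions for *nonlinear* systems.

The closest results in spirit are the nonlinear internal model principle of Sontag [8] and the theorem of Shoval, Alon, and Sontag [9]. The latter derives a state symmetry from exact invariance of a deterministic response. We assume only a bounded expected error, and the symmetry we obtain is a translation. Freeman [10] showed by example that small sensor disturbances can destroy global stabilizability, and Guo [11] found a growth limit for discrete-time adaptive control. We know of no earlier structure theorem for bounded tracking of noisy nonlinear systems.

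Two ideas in the proof come from elsewhere. Treating measurements as independent integration variables underlies Witsenhausen's static reduction [12]. Lemma 2 is an elementary counterpart of the closedness of unipotent group orbits [13].

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_r$ for the closed ball of radius $r$ about the origin, and $|S|$ for the Lebesgue measure of a set $S$. The derivative along a vector $a$ is $\partial_a$. A linear map is Schur if its eigenvalues lie in the open unit disk.

## 2 Problem Formulation

The upper layer $\Sigma^{(1)}$ and the lower layer $\Sigma^{(2)}$ are

$$x^{(i)}_{t+1}=f^{(i)}(x^{(i)}_t)+B^{(i)}u^{(i)}_t+w^{(i)}_t,\qquad y^{(i)}_t=h^{(i)}(x^{(i)}_t)+v^{(i)}_t, \tag{2}$$

with $x_t^{(i)}\in\mathbb R^{n_i}$ and $y_t^{(i)}\in\mathbb R^p$. The commands $u_t^{(1)}$ lie in a nonempty compact set $\mathcal U^{(1)}$, while $u_t^{(2)}$ is unconstrained. Put $x_t=(x_t^{(1)},x_t^{(2)})$ and $d=n_1+n_2$.

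A map $g:\mathbb R^n\to\mathbb R^q$ is *quasi-polynomial* if

$$g(x)=g_0(x)+\sum_{\omega\in\Omega}g_\omega(x)\,e^{\mathrm i\omega^\top x},$$

where $\Omega\subset\mathbb R^n\setminus\{0\}$ is finite, $g_0$ is a real polynomial map, and the $g_\omega$ are complex polynomial maps. These coefficients are uniquely determined by $g$.

**Assumption 1.** The maps $f^{(i)}$ and $h^{(i)}$ are quasi-polynomial.

This covers any quasi-polynomial dynamics $x_{t+1}=F(x_t,a_t)+w_t$ driven through a noisy actuator $a_{t+1}=u_t+w'_t$.

**Assumption 2.** The noise vectors are mutually independent. Each of the four noise sequences is i.i.d., distributed as $\sigma\in(0,1]$ times a fixed random vector with bounded density and finite mean. The initial states have finite means and are jointly independent of the noises.

The Gaussian model of [1] satisfies Assumption 2 when its noise covariances are positive definite.

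A *causal policy* chooses $(u_t^{(1)},u_t^{(2)})$ as a Borel function of both output histories up to time $t$ and a random seed. The seed and the initial states are jointly independent of the noises. The *interface* is the rule that chooses $u_t^{(2)}$. This class contains the controllers $\pi^{(2)}(u_t^{(1)},\hat x_t^{(1)},\hat x_t^{(2)})$ of [1], with any observers.

**Problem 1** (after [1]). Find an interface and $\varepsilon<\infty$ such that, for every command sequence in $\mathcal U^{(1)}$,

$$\sup_{t\ge0}\mathbf E\,\|y_t^{(1)}-y_t^{(2)}\|\le\varepsilon. \tag{3}$$

## 3 Layered Control of Quasi-Polynomial Systems

We first identify the directions in which a layer is linear. For a quasi-polynomial map $g$, let $G=Dg_0(0)$ and define the subspaces

$$\mathcal V(g)=\{a:\ \partial_ag_0\text{ is constant and }\partial_ag_\omega=0\text{ for all }\omega\in\Omega\},\qquad \mathcal N(g)=\mathcal V(g)\cap\ker G.$$

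For $a\in\mathcal V(g)$,

$$g(x+a)=Ga+g_0(x)+\sum_{\omega\in\Omega}g_\omega(x)\,e^{\mathrm i\omega^\top(x+a)}. \tag{4}$$

Thus translation by $a$ adds $Ga$ and otherwise changes only phases. If $g$ is polynomial, then $g(x+a)=g(x)+Ga$ exactly.

Fix a layer and drop its superscript. Set $\mathcal N_0=\mathbb R^n$. Given $\mathcal N_j$, let $\Pi_j$ be the orthogonal projection onto $\mathcal N_j^\perp$, and put

$$g^{[j]}=(h,\Pi_jf),\qquad \mathcal N_{j+1}=\mathcal N(g^{[j]}). \tag{5}$$

If $\mathcal N_j\subseteq\mathcal N_{j-1}$, then $g^{[j-1]}$ is a linear image of $g^{[j]}$, so $\mathcal N_{j+1}\subseteq\mathcal N_j$. The sequence therefore decreases and is constant from $j=n$ on. Define

$$\mathcal N=\mathcal N_n,\qquad \mathcal V=\mathcal V(g^{[n]}),\qquad A=Df_0(0),\qquad C=Dh_0(0).$$

Then $\mathcal N=\{a\in\mathcal V: Ca=0,\ Aa\in\mathcal N\}$. Directions in $\mathcal N$ affect the output only through phases. Along $\mathcal V$, the layer is linear up to phases and up to $\mathcal N$.

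For the pair of layers, put

$$\mathbf A=\begin{bmatrix}A^{(1)}&0\\0&A^{(2)}\end{bmatrix},\quad \mathbf B=\begin{bmatrix}0\\B^{(2)}\end{bmatrix},\quad \mathbf C=\begin{bmatrix}C^{(1)}&-C^{(2)}\end{bmatrix},\quad \mathbf V=\mathcal V^{(1)}\times\mathcal V^{(2)}.$$

**Definition 1 (Linear Relation).** The *linear relation* $\mathcal R$ of the two layers is the largest subspace of $\mathbf V\cap\ker\mathbf C$ satisfying $\mathbf A\mathcal R\subseteq\mathcal R+\operatorname{im}\mathbf B$.

Equivalently, $\mathcal R$ consists of the points from which $a_{t+1}=\mathbf Aa_t+\mathbf Bu_t$ can be kept in $\mathbf V\cap\ker\mathbf C$ forever. The standard recursion [6]

$$\mathcal R_0=\mathbf V\cap\ker\mathbf C,\qquad \mathcal R_{j+1}=\{a\in\mathcal R_0:\ \mathbf Aa\in\mathcal R_j+\operatorname{im}\mathbf B\} \tag{6}$$

gives $\mathcal R=\mathcal R_d$. We measure tracking over a window of fixed length by

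$$\Delta_t=\max_{t\le s\le t+2d}\|y_s^{(1)}-y_s^{(2)}\|.$$

**Theorem 1 (Tracking Forces the Linear Relation).** *Under Assumptions 1 and 2, there is $\kappa\ge1$ such that, for every causal policy and all $\sigma\in(0,1]$, $t\ge1$, and $r\ge2$,*

$$\mathbf P\big(\Delta_t\le r\ \text{ and }\ \operatorname{dist}(x_t,\mathcal R)>(r/\sigma)^\kappa\big)\le\frac1r. \tag{7}$$

*The exponent $\kappa$ depends only on $f^{(i)},h^{(i)},B^{(i)},\mathcal U^{(1)}$, and the unscaled noise laws. In particular, if the policy satisfies (3), then*

$$\sup_{t\ge1}\mathbf P\big(\operatorname{dist}(x_t,\mathcal R)>(r/\sigma)^\kappa\big)\le\frac{1+(2d+1)\varepsilon}{r}. \tag{8}$$

**Remark 1 (Result Interpretation).** Without noise, two layers can track each other along an unbounded curved set. With noise, they can travel far together only along $\mathcal R$, which does not depend on the policy or the noise level. The theorem assumes neither internal stability nor any bound on $u^{(2)}$.

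**Remark 2.** Linearizing along trajectories does not detect the obstruction. The sensor $h(x)=x_1+x_1x_2^2$ has constant gradient on the line $x_2=0$ and takes every real value there. Nevertheless, $\mathcal V(h)=\{0\}$.

## 4 Limits of Layered Control with a Linear Upper Layer

Throughout this section, $f^{(1)}(x)=A^{(1)}x$ and $h^{(1)}(x)=C^{(1)}x$. Let $\mathcal Z$ be the projection of $\mathcal R$ onto the upper state space. It is $A^{(1)}$-invariant. Let $\mathcal Z_u$ be the real spectral subspace of $A^{(1)}$ for the eigenvalues with $|\lambda|\ge1$. Our condition is

$$\mathcal Z_u\subseteq\mathcal Z. \tag{S}$$

Equivalently, $A^{(1)}$ induces a Schur map on $\mathbb R^{n_1}/\mathcal Z$.

**Theorem 2 (Lower Bound for All Interfaces).** *Let Assumptions 1 and 2 hold, let the upper layer be linear, and suppose (S) fails. There are $\theta,c>0$ such that, for every fixed command sequence, every interface, and all $\sigma\in(0,1]$ and $t\ge1$,*

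$$\mathbf P(\Delta_t\le\sigma t^\theta)\le\frac{c}{\sigma t^\theta},\qquad \max_{t\le s\le t+2d}\mathbf E\|y_s^{(1)}-y_s^{(2)}\|\ge\frac{\sigma t^\theta-c}{2d+1}.$$

*In particular, Problem 1 has no solution.*

In the Gaussian setting, a stochastic simulation function implies (3) by [1, Theorem 1]. Hence none exists when (S) fails, whatever the observers. Theorem 2 concerns fixed command sequences, which the definition in [1] must cover. It does not exclude a finite bound under one particular controller that confines the upper layer.

For the converse, we add standard hypotheses.

**Assumption 3.** The pair $(A^{(1)},C^{(1)})$ is detectable, $(A^{(2)},B^{(2)})$ is stabilizable, and $(A^{(2)},C^{(2)})$ is observable.

Observability gives $\mathcal N^{(2)}=\{0\}$, and hence $\mathcal V^{(2)}=\mathcal V((h^{(2)},f^{(2)}))$. Choose gains $L^{(i)}$ that make $A^{(i)}-L^{(i)}C^{(i)}$ Schur. We use observers of the form in [1],

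$$\hat x^{(i)}_{t+1}=f^{(i)}(\hat x^{(i)}_t)+B^{(i)}u^{(i)}_t+L^{(i)}\big(y^{(i)}_t-h^{(i)}(\hat x^{(i)}_t)\big),\qquad \hat x_0^{(i)}=\mathbf E x_0^{(i)},$$

and write $\hat x_t=(\hat x_t^{(1)},\hat x_t^{(2)})$.

**Theorem 3 (Linear Interfaces Suffice).** *Let Assumptions 1–3 hold, let the upper layer be linear, and suppose (S) holds. There is a matrix $K$ for which the interface $u_t^{(2)}=K\hat x_t$ has the following properties.*

*(a) Suppose $f^{(2)}$ and $h^{(2)}$ are polynomial and vanish at the origin. There are $c,\delta_0>0$ such that the following holds for every $\delta\le\delta_0$ and every $T$. If the initial states and estimates, and all commands and noise vectors up to time $T$, have norm at most $\delta$, then $\|y_t^{(1)}-y_t^{(2)}\|\le c\delta$ for all $t\le T$.*

*(b) Suppose $f^{(2)}(x)-A^{(2)}x$ and $h^{(2)}(x)-C^{(2)}x$ are bounded. Then the interface solves Problem 1.*

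Theorems 2 and 3 together give an exact criterion.

**Corollary 1.** *Under Assumptions 1–3, with a linear upper layer, Problem 1 is solvable if and only if (S) holds in each of these cases:*

- *the lower layer is as in (a), and the noises, commands, and initial states are almost surely bounded by a sufficiently small constant;*
- *the lower layer is as in (b).*

Case (a) also gives a dichotomy under Gaussian noise, for small commands and initial states. If (S) holds, a union bound shows that the tolerance $c\delta_0$ is maintained with high probability for $\exp(\Omega(\sigma^{-2}))$ steps. If (S) fails, every interface exceeds any fixed tolerance with high probability within $\sigma^{-O(1)}$ steps.

The next proposition relates (S) to the equations (1).

**Proposition 1.** *Let the lower layer be polynomial, with $(A^{(2)},C^{(2)})$ observable. Suppose that, for each eigenvalue $\lambda$ of $A^{(1)}$ with $|\lambda|\ge1$, no nonzero complex vector $a$ satisfies $C^{(2)}a=0$ and $(A^{(2)}-\lambda I)a\in\operatorname{im}B^{(2)}$. Then (S) holds if and only if there are linear maps $P,Q$ on $\mathcal Z_u$ such that, for all $x$ and all $z\in\mathcal Z_u$,*

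$$h^{(2)}(x+Pz)=h^{(2)}(x)+C^{(1)}z,\qquad f^{(2)}(x+Pz)+B^{(2)}Qz=f^{(2)}(x)+PA^{(1)}z. \tag{9}$$

Under these hypotheses, the equations (1) cannot be removed on the non-decaying modes. They must hold there as an exact translation symmetry of the nonlinear layer.

Finally, we show why the restrictions in our results are needed.

**Proposition 2.** *Let the noises be $N(0,\sigma^2I)$, the initial states zero, and $\mathcal U^{(1)}=[-1,1]$. In (i)–(iii), let $A^{(1)}=B^{(1)}=C^{(1)}=1$.*

*(i) For each odd $k\ge3$, some polynomial lower layer violates (S) but admits an interface with expected output distance $O(t^{1/k})$. Hence no universal $\theta>0$ is possible.*

*(ii) The scalar lower layer $f^{(2)}(x)=x^3$, $B^{(2)}=1$, $h^{(2)}(x)=x$ violates (S). Problem 1 becomes solvable if either its process noise or its measurement noise is removed.*

*(iii) For the lower layer $x_{t+1}=(1+x_t^2)u_t+w_t$, $y_t=x_t+v_t$, whose input is not additive, Problem 1 is solvable when $\sigma\le1/3$. This holds although $\mathcal V(F)=\{0\}$ for $F(x,u)=(1+x^2)u$.*

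*(iv) Let $A^{(1)}=0$ and $B^{(1)}=C^{(1)}=1$, and take the lower layer of (ii). Then (S) and Assumptions 1–3 hold, but Problem 1 has no solution. Hence bounded noise is needed in the first case of Corollary 1.*

The test for (S) requires only linear algebra on the coefficients of the models.

> **Algorithm 1: Feasibility test for a linear upper layer**
>
> 1. Compute $\mathcal V^{(i)},A^{(i)},C^{(i)}$ using (5).
> 2. Compute $\mathcal R$ from (6), and its projection $\mathcal Z$.
> 3. If $A^{(1)}$ is not Schur on $\mathbb R^{n_1}/\mathcal Z$, report that Problem 1 has no solution.
> 4. Otherwise, if Theorem 3 applies, return $K$ such that $\mathbf A+\mathbf BK$ preserves $\mathcal R$ and is Schur on $\mathbb R^d/\mathcal R$.

## 5 Case Studies

All models below have step size $\tau>0$ and noises as in Assumption 2. A superscript $+$ denotes the next value without noise. The *planner of order $k$* is the upper layer

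$$z_j^+=z_j+\tau z_{j+1}\quad(j<k),\qquad z_k^+=z_k+\tau u^{(1)},$$

with output $z_1$. All its eigenvalues equal one, so (S) requires $\mathcal Z$ to be its whole state space.

### 5.1 Flexible Mechanism

Two unit masses are joined by a spring with extension $\beta$ and force $\beta+\mu\beta^3$, where $\mu>0$. We measure the position $\xi$ of one mass and push the other:

$$\xi^+=\xi+\tau\eta,\quad \eta^+=\eta+\tau(\beta+\mu\beta^3),\quad \beta^+=\beta+\tau\gamma,\quad \gamma^+=\gamma+\tau(u-2\beta-2\mu\beta^3).$$

Two standard checks suggest that this system can follow the planner of order four. Its linearization satisfies (1) with $P=I$ and $Qz=2z_3$. Moreover, without noise, $u_t$ assigns $\xi_{t+4}$ freely, so state feedback achieves exact tracking after four steps.

However, $\mathcal V^{(2)}=\{\beta=0\}$. A linear trajectory that stays in this subspace has $\gamma=0$ and constant $\eta$. Hence $\mathcal Z=\{z:z_j=0\text{ for }j\ge3\}$, and (S) holds exactly when $k\le2$. For $k\le2$, Theorem 3(a) supplies a linear interface. For $k\ge3$, no interface satisfies (3), however small $\mu$ and $\sigma$ are.

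### 5.2 Vehicles

Consider a planar quadrotor with measured position $\xi\in\mathbb R^2$, velocity $\eta$, attitude $\phi$, angular rate $\nu$, and thrust $F$:

$$\xi^+=\xi+\tau\eta,\qquad \eta^+=\eta+\tau F(\sin\phi,\cos\phi)-\tau(0,g),$$
$$\phi^+=\phi+\tau\nu,\qquad \nu^+=\nu+\tau u_1,\qquad F^+=u_2.$$

Recursion (5) successively imposes $\xi=0$, $\eta=0$, and $F=0$, and then stops. This gives $\mathcal V^{(2)}=\{F=0\}$. The linear dynamics $(A^{(2)},B^{(2)})$ leave $\eta$ constant, so (S) fails for every planar planner of order $k\ge3$. In particular, Problem 1 has no solution for a planner whose commands are jerk or snap. For $k\le2$, condition (S) holds, but Theorem 3 does not cover this model.

Theorem 1 also restricts nonlinear upper layers. Consider the unicycle

$$\xi^+=\xi+\tau\eta(\cos\phi,\sin\phi),\qquad \phi^+=\phi+\tau u_1,\qquad \eta^+=\eta+\tau u_2,$$

with output $\xi$. Here $\mathcal V=\{\eta=0\}$. Under zero commands, the speed $\eta$ is a random walk, which is incompatible with (8). Thus no lower layer satisfying Assumptions 1 and 2 can follow this vehicle in the sense of (3), including an identical copy.

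## 6 Future Work

Three questions remain open. First, we have not characterized infinite-horizon feasibility for polynomial layers under Gaussian noise, where Proposition 2(iv) shows that a further condition is needed. Second, our converse does not cover terms such as $F\sin\phi$. Third, our proof does not determine the best exponent $\theta$ for a given pair of layers.

## Appendix A: Proofs

For $r\ge2$, the symbol $r^{O(1)}$ denotes a power of $r$ whose exponent depends only on the fixed maps, the command set, and the unscaled noise laws. Constant factors are absorbed into this power. We use two published inequalities.

- **Sublevel estimate [14].** If $\psi$ is smooth on an interval and $|\psi^{(k)}|\ge b>0$ there, with $k\ge1$, then $|\{|\psi|\le\eta\}|\le c_k(\eta/b)^{1/k}$.
- **Kolmogorov–Rogozin inequality [15].** Suppose each of $t$ independent real random variables gives mass at most $1/2$ to every interval of length $l$. Then their sum gives mass at most $c_0L/(l\sqrt t)$ to every interval of length $L\ge l$, where $c_0$ is absolute.

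### A.1 Proof of Theorem 1

Lemmas 1–3 locate the points near which a quasi-polynomial map can be almost constant. Lemma 4 extends this to open-loop trajectories, and Lemma 5 handles feedback.

**Lemma 1.** *Let $\mathcal F$ be a finite-dimensional normed space of real-analytic maps $\mathbb R^n\to\mathbb R^q$. There are $c,\gamma>0$ such that, for all nonzero $\varphi\in\mathcal F$ and all $\eta>0$,*

$$|\{w\in\mathbb B_1:\|\varphi(w)\|\le\eta\}|\le c\,(\eta/\|\varphi\|_{\mathcal F})^\gamma.$$

*Proof.* By scaling, it suffices to treat unit-norm maps and small $\eta$. Fix a unit-norm $\varphi_0$ and a point $w_0\in\mathbb B_1$. Some component of $\varphi_0$ has a nonzero Taylor series at $w_0$. Hence some derivative $\partial_e^k$ of that component is nonzero at $w_0$, with $k\ge0$ and $\|e\|=1$.

By continuity, this derivative has modulus at least some $b>0$ for all $\varphi$ near $\varphi_0$ and all $w$ in a ball around $w_0$. If $k=0$, the sublevel set misses that ball when $\eta<b$. If $k\ge1$, apply the sublevel estimate on segments parallel to $e$. By Fubini's theorem, the part of the sublevel set in that ball has measure $O(\eta^{1/k})$. Finitely many such neighborhoods cover the compact set of pairs $(\varphi_0,w_0)$. ∎

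**Lemma 2.** *A unital subalgebra $\mathcal A\subseteq\mathbb R[x_1,\dots,x_n]$ that is closed under differentiation is generated by the linear forms it contains.*

*Proof.* Choose coordinates so that these forms are spanned by $x_1,\dots,x_k$. Suppose the claim fails, and take $q\in\mathcal A\setminus\mathbb R[x_1,\dots,x_k]$ of least degree. By minimality, every $\partial_iq$ belongs to $\mathbb R[x_1,\dots,x_k]$.

For $j>k$, it follows that $\partial_i\partial_jq=\partial_j\partial_iq=0$ for all $i$. So $\partial_jq$ is a constant $c_j$, and

$$q-\sum_{j>k}c_jx_j\in\mathbb R[x_1,\dots,x_k]\subseteq\mathcal A.$$

Hence $\sum_{j>k}c_jx_j\in\mathcal A$, which forces every $c_j=0$. This contradicts the choice of $q$. ∎

**Lemma 3.** *For each quasi-polynomial map $g$ there is a linear map $J$, with values in $\mathcal V(g)$, such that for all $m$, $c$, and $r\ge2$,*

$$|\{w\in\mathbb B_r:\|g(m+w)-c\|\le r\}|\ge\frac1r\quad\Longrightarrow\quad\operatorname{dist}\big(m,Jc+\mathcal N(g)\big)\le r^{O(1)}.$$

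*Proof.* Cover $\mathbb B_r$ by at most $(3r)^n$ unit balls centered in it. Then there is $m'$ with $\|m'-m\|\le r$ such that $\varphi(w)=g(m'+w)-c$ has norm at most $r$ on a subset of $\mathbb B_1$ of measure at least $r^{-O(1)}$.

The map $\varphi$ lies in a fixed finite-dimensional space: the real quasi-polynomial maps with frequencies in $\Omega$ and degree at most that of $g$. Norm this space by the largest modulus of a coefficient. By Lemma 1, all coefficients of $\varphi$ are bounded by $r^{O(1)}$. These coefficients are

$$g_0(m')-c,\qquad \frac{\partial^\alpha g_0(m')}{\alpha!}\ \ (\alpha\ne0),\qquad e^{\mathrm i\omega^\top m'}\frac{\partial^\alpha g_\omega(m')}{\alpha!}\ \ (\text{all }\alpha,\ \omega\in\Omega).$$

Let $\mathcal A$ be the unital algebra generated by the real and imaginary parts of the components of $\partial^\alpha g_0$, for $\alpha\neq0$, and of $\partial^\alpha g_\omega$, for all $\alpha$ and $\omega\in\Omega$. It is closed under differentiation. Every fixed element of $\mathcal A$ is bounded by $r^{O(1)}$ at $m'$.

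A vector $a$ lies in $\mathcal V(g)$ exactly when $\partial_a$ annihilates the generators, and hence all of $\mathcal A$. By Lemma 2, $\mathcal V(g)$ is therefore the common kernel of the linear forms in $\mathcal A$. Evaluating a basis of these forms at $m'$ gives

$$m'=a+e,\qquad a\in\mathcal V(g),\qquad \|e\|\le r^{O(1)}.$$

Since $g_0(m')=g_0(e)+Ga$, we obtain $\|Ga-c\|\le r^{O(1)}$. Let $J$ be the pseudoinverse of the restriction of $G$ to $\mathcal V(g)$. Then $a-JGa\in\mathcal N(g)$, and the claim follows. ∎

Now fix a layer, an integer $j\ge0$, and vectors $b_0,\dots,b_{j-1}$ and $c_0,\dots,c_j$. Let $\Phi_j(m,r)$ be the measure of the set of $(w_0,\dots,w_j)\in(\mathbb B_r)^{j+1}$ for which the sequence

$$x_0=m+w_0,\qquad x_{l+1}=f(x_l)+b_l+w_{l+1}$$

satisfies $\|h(x_l)-c_l\|\le r$ for $0\le l\le j$. This quantity is nondecreasing in $r$.

**Lemma 4.** *There is a point $a\in\mathcal V(g^{[j]})$, depending on the $b_l$ and $c_l$ but not on $m$ or $r$, such that for $r\ge2$,*

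$$\Phi_j(m,r)\ge1/r\quad\Longrightarrow\quad\operatorname{dist}(m,a+\mathcal N_{j+1})\le r^{O(1)}.$$

*The exponent may depend on $j$, but not on the $b_l$ or $c_l$.*

*Proof.* For $j=0$, apply Lemma 3 to $g^{[0]}=(h,0)$. For $j\ge1$, define $\Phi_{j-1}$ using $b_1,\dots,b_{j-1}$ and $c_1,\dots,c_j$. Let $a'$ be the point supplied for it by induction. We have

$$\Phi_j(m,r)=\int_{\mathbb B_r}\mathbf 1\{\|h(m+w)-c_0\|\le r\}\ \Phi_{j-1}\big(f(m+w)+b_0,\,r\big)\,dw.$$

Put $\beta=|\mathbb B_r|$. The integrand is at most $\beta^j$. If the integral is at least $1/r$, then the set $S$ on which the integrand is at least $1/(2r\beta)$ satisfies $|S|\ge1/(2r\beta^j)$.

For $w\in S$, the induction hypothesis with parameter $\max\{r,2r\beta\}$ gives

$$\|\Pi_j(f(m+w)+b_0-a')\|\le r^{O(1)}.$$

Thus, on $S$, the value $g^{[j]}(m+w)$ is within $r^{O(1)}$ of the vector $c=(c_0,\Pi_j(a'-b_0))$, which does not depend on $w$. Apply Lemma 3 to $g^{[j]}$, with a sufficiently large fixed power of $r$ as its parameter, and take $a=Jc$. ∎

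**Lemma 5.** *Fix a layer $i$, a causal policy, a time $s\ge1$, and $\rho\ge2/\sigma$. Let $E$ be the event that $\|y_l^{(1)}-y_l^{(2)}\|$, $\|w_{l-1}^{(i)}\|$, and $\|v_l^{(i)}\|$ are at most $\rho$ for all $s\le l\le s+n_i$. For a constant $\kappa_0$ independent of the policy and of $s,\rho,\sigma$,*

$$\mathbf P\big(E\ \text{ and }\ \operatorname{dist}(x_s^{(i)},\mathcal V^{(i)})>\rho^{\kappa_0}\big)\le1/\rho.$$

*Proof.* Drop the superscript $i$. Condition on the seed, the initial states, and all noise vectors of both layers except

$$\mathbf w=(w_{s-1},\dots,w_{s+n-1})\qquad\text{and}\qquad(v_s,\dots,v_{s+n}).$$

The point $m=f(x_{s-1})+Bu_{s-1}$ is then fixed. Write $\mathbf y=(y_s,\dots,y_{s+n})$. By induction on $l$, the state and output of the other layer at time $l$ are functions of $y_s,\dots,y_{l-1}$, and both inputs at time $l$ are functions of $y_s,\dots,y_l$. Denote the other layer's output by $\psi_l(y_s,\dots,y_{l-1})$.

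Given $\mathbf w$ and $y_s,\dots,y_{l-1}$, the state $x_l$ is determined and $v_l$ is independent of these variables. So $y_l=h(x_l)+v_l$ has conditional density $O(\sigma^{-p})$. Consequently $(\mathbf w,\mathbf y)$ has a joint density bounded by $\rho^{O(1)}$.

On $E$, the vector $\mathbf y$ lies in

$$Y=\{\mathbf y:\ \|y_l-\psi_l(y_s,\dots,y_{l-1})\|\le\rho\text{ for }s\le l\le s+n\}.$$

Integrating from the last coordinate to the first gives $|Y|\le\rho^{O(1)}$, whatever the functions $\psi_l$ are.

For fixed $\mathbf y$, the inputs are constants. The $\mathbf w$-section of $E$ therefore has measure at most $\Phi_n(m,\rho)$, formed with $b_l=Bu_{s+l}$ and $c_l=y_{s+l}$. Hence, for a fixed $k\ge0$, the conditional probability of $E$ is at most

$$\rho^k\sup_{\mathbf y}\Phi_n(m,\rho).$$

Suppose this conditional probability exceeds $1/\rho$. Then some $\mathbf y$ has $\Phi_n(m,\rho^{k+1})\ge\rho^{-k-1}$. Lemma 4 gives $\operatorname{dist}(m,\mathcal V)\le\rho^{O(1)}$, because $a+\mathcal N\subseteq\mathcal V$. Since $\|x_s-m\|\le\rho$ on $E$, we get $\operatorname{dist}(x_s,\mathcal V)\le\rho^{\kappa_0}$ on $E$ for a suitable $\kappa_0$.

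So in every case, the event in the lemma has conditional probability at most $1/\rho$. Taking expectations finishes the proof. ∎

**Completion of the proof.** Set $\rho=(r/\sigma)^k$, with $k\ge1$ to be chosen. By Markov's inequality, each noise vector with time index in $[t-1,t+2d]$ exceeds $\rho$ in norm with probability $O(1/\rho)$. Discard these events. Also discard the exceptional events of Lemma 5, for both layers and all $t\le s\le t+d$. The discarded probability is at most $c/\rho$ for a fixed $c$. Choose $k$ with $2^{k-1}\ge c$, so that it is at most $1/r$.

On the remaining event, suppose $\Delta_t\le r$. Lemma 5 gives

$$x_s=a_s+e_s,\qquad a_s\in\mathbf V,\qquad\|e_s\|\le\rho^{O(1)}\qquad(t\le s\le t+d).$$

Apply (4) to the map $g^{[n_i]}$ of each layer. It shows that $h^{(i)}(x_s^{(i)})$ is within $\rho^{O(1)}$ of $C^{(i)}a_s^{(i)}$, and that $f^{(i)}(x_s^{(i)})$ is within $\rho^{O(1)}$ of $A^{(i)}a_s^{(i)}+\mathcal N^{(i)}$. Put $\mathbf N=\mathcal N^{(1)}\times\mathcal N^{(2)}$. Since the commands are bounded, (2) yields

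$$\|\mathbf Ca_s\|\le\rho^{O(1)}\quad(t\le s\le t+d),$$
$$\operatorname{dist}(a_{s+1}-\mathbf Aa_s,\ \mathbf N+\operatorname{im}\mathbf B)\le\rho^{O(1)}\quad(t\le s<t+d).$$

These inequalities bound the value of one fixed linear map at $(a_t,\dots,a_{t+d})\in\mathbf V^{d+1}$. That sequence is therefore within $\rho^{O(1)}$ of a sequence $(\bar a_s)$ in the kernel of the map. Thus

$$\bar a_s\in\mathcal R_0,\qquad \bar a_{s+1}-\mathbf A\bar a_s\in\mathbf N+\operatorname{im}\mathbf B.$$

The subspace $\mathbf N$ is $\mathbf A$-invariant and lies in $\mathcal R_0$, so it lies in every $\mathcal R_j$. Induction using (6) now gives $\bar a_{t+d-j}\in\mathcal R_j$. Hence $\bar a_t\in\mathcal R$, and $\operatorname{dist}(x_t,\mathcal R)\le\rho^{O(1)}$. This proves (7).

Finally, (3) implies $\mathbf P(\Delta_t>r)\le(2d+1)\varepsilon/r$, which gives (8). ∎

### A.2 Proof of Theorem 2

Since (S) fails, there is a nonzero row vector $\ell$ with $\ell\mathcal Z=0$ and $\ell A^{(1)}=\lambda\ell$, where $|\lambda|\ge1$. If $\lambda$ is real, take $\ell$ real. Otherwise, $\operatorname{Re}\ell$ and $\operatorname{Im}\ell$ are linearly independent. In both cases,

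$$\inf_{k\ge0}\|\operatorname{Re}(\lambda^k\ell)\|>0.$$

For fixed commands, $\operatorname{Re}(\ell x_t^{(1)})$ is the sum of the independent variables

$$X_k=\operatorname{Re}(\lambda^k\ell)\,w^{(1)}_{t-1-k},\qquad 0\le k<t,$$

and a term independent of them. The unscaled noise has bounded density and puts mass at least $3/4$ in some ball. It therefore gives mass at most $1/2$ to every sufficiently thin slab. So, for some fixed $l\in(0,1]$, each $X_k$ gives mass at most $1/2$ to every interval of length $l\sigma$.

Also, $|\operatorname{Re}(\ell x_t^{(1)})|\le\|\ell\|\operatorname{dist}(x_t,\mathcal R)$. The Kolmogorov–Rogozin inequality thus gives

$$\mathbf P(\operatorname{dist}(x_t,\mathcal R)\le L)\le\frac{c_1L}{\sigma\sqrt t}\qquad(L\ge1).$$

Take $\theta=1/(2\kappa+2)$ and $r=\sigma t^\theta$. If $r\ge2$, Theorem 1 yields

$$\mathbf P(\Delta_t\le r)\le\frac1r+\frac{c_1t^{\kappa\theta}}{\sigma\sqrt t}=\frac{1+c_1}{r}.$$

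With $c=2+c_1$, the bound $c/r$ also holds trivially when $r<2$. Hence $\mathbf E\Delta_t\ge r-c$. The second claim follows because $\Delta_t$ is at most the sum of the $2d+1$ distances in its window. ∎

### A.3 Proof of Theorem 3

**Choice of the gain.** By Definition 1, some matrix $K_0$ satisfies $(\mathbf A+\mathbf BK_0)\mathcal R\subseteq\mathcal R$. We claim that the pair induced by $(\mathbf A+\mathbf BK_0,\mathbf B)$ on $\mathbb R^d/\mathcal R$ is stabilizable.

If not, the Hautus test gives a nonzero row vector $\ell=(\ell_1,\ell_2)$ with $\ell\mathcal R=0$, $\ell\mathbf B=0$, and $\ell\mathbf A=\lambda\ell$, where $|\lambda|\ge1$. Stabilizability of $(A^{(2)},B^{(2)})$ forces $\ell_2=0$. Then $\ell_1\mathcal Z=0$, and (S) forces $\ell_1=0$, a contradiction.

Adding a stabilizing feedback on the quotient to $K_0$ gives $K$ such that $\mathbf A+\mathbf BK$ preserves $\mathcal R$ and is Schur on $\mathbb R^d/\mathcal R$.

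**Error dynamics.** Put $\tilde f(x)=f^{(2)}(x)-A^{(2)}x$ and $\tilde h(x)=h^{(2)}(x)-C^{(2)}x$. Let $\zeta_t=(\hat x_t\bmod\mathcal R,\ x_t-\hat x_t)$. Then

$$\zeta_{t+1}=M\zeta_t+\eta_t,\qquad y_t^{(1)}-y_t^{(2)}=H\zeta_t+\eta'_t,$$

where the second identity uses $\mathcal R\subseteq\ker\mathbf C$. The map $M$ is block triangular. Its diagonal blocks are the quotient of $\mathbf A+\mathbf BK$ and the matrices $A^{(i)}-L^{(i)}C^{(i)}$, so it is Schur.

The terms $\eta_t$ and $\eta_t'$ are fixed linear functions of the current command, the current noises, and the values of $\tilde f,\tilde h$ at $x_t^{(2)}$ and $\hat x_t^{(2)}$. Choose a norm for $\zeta$ in which $M$ has norm $\mu<1$.

**Case (b).** The means $\mathbf E\|\eta_t\|$ and $\mathbf E\|\eta'_t\|$ are bounded uniformly in time and in the commands. The same then holds for $\mathbf E\|\zeta_t\|$, which proves (3).

**Case (a).** By (4), $\tilde f$ and $\tilde h$ are invariant under translation along $\mathcal V^{(2)}$. They also vanish to second order at the origin. Since $\mathcal R\subseteq\mathbf V$, both $x_t^{(2)}$ and $\hat x_t^{(2)}$ lie within $O(\|\zeta_t\|)$ of $\mathcal V^{(2)}$. Thus, for $t\le T$,

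$$\|\eta_t\|+\|\eta'_t\|\le c_1(\delta+\|\zeta_t\|^2)\qquad\text{whenever }\|\zeta_t\|\le1.$$

Choose $c_2\ge\max\{1,2c_1/(1-\mu)\}$ large enough that $\|\zeta_0\|\le c_2\delta$, and let $\delta_0=c_2^{-2}$. If $\|\zeta_t\|\le c_2\delta$, then

$$\|\zeta_{t+1}\|\le\mu c_2\delta+2c_1\delta\le c_2\delta.$$

Induction and the output identity prove the claim. ∎

### A.4 Proof of Proposition 1

Suppose (9) holds. Differentiating in $z$ at zero shows that $\operatorname{im}P\subseteq\mathcal V^{(2)}$ and that (1) holds on $\mathcal Z_u$. The graph of $P$ therefore lies in $\mathcal R$, which gives (S).

Conversely, suppose (S) holds. Take $K_0$ as in A.3, and let $F$ be the restriction of $\mathbf A+\mathbf BK_0$ to $\mathcal R$. Let $\mathcal R_u$ be the real spectral subspace of $F$ for those eigenvalues of $A^{(1)}$ with $|\lambda|\ge1$. The projection $\mathcal R\to\mathcal Z$ is onto and intertwines $F$ with $A^{(1)}$. Hence it maps $\mathcal R_u$ onto $\mathcal Z_u$.

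If its kernel on $\mathcal R_u$ were nonzero, the complexified kernel would contain an eigenvector $(0,a)$ of $F$. This would give $C^{(2)}a=0$ and $(A^{(2)}-\lambda I)a\in\operatorname{im}B^{(2)}$, contrary to the hypothesis. So $\mathcal R_u$ is the graph of a linear map $P:\mathcal Z_u\to\mathcal V^{(2)}$. With $Qz=K_0(z,Pz)$, the equations (1) hold on $\mathcal Z_u$, and (4) gives (9). ∎

### A.5 Proof of Proposition 2

Unmarked variables belong to the lower layer. In (i)–(iii), $\mathbf E|y^{(1)}_{t+1}-y^{(1)}_t|$ is bounded and $\mathbf E|y_t^{(1)}|=O(1+t)$, uniformly in the commands. For this upper layer, $\mathcal V^{(2)}=\{0\}$ implies $\mathcal R=\{0\}$, so that (S) fails.

**(i)** For $x\in\mathbb R^{k-1}$, let $e_j(x)$ be the coefficient of $s^j$ in $\exp(x_1s+\dots+x_{k-1}s^{k-1})$. Take $f=0$, $B=I$, and $h=e_k$. The derivative $\partial_jh=e_{k-j}$ has linear part $x_{k-j}$, so $\mathcal V^{(2)}=\{0\}$.

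For real $b$, define $m(b)_j=-b^j/j$ for $1\le j<k$. The series for $\log(1-bs)$ gives

$$\exp\Big(\sum_{j<k}m(b)_js^j\Big)=1-bs+\frac{b^k}{k}s^k\pmod{s^{k+1}}.$$

Consequently,

$$h(m(b)+w)=\frac{b^k}{k}-b\,e_{k-1}(w)+e_k(w).$$

Since $k$ is odd, we can choose $b_t$ with $b_t^k/k=y_t^{(1)}$. Apply $u_t=m(b_t)$. The noise $w_t$ is independent of $b_t$, so the expected distance at time $t+1$ is $O(1+\mathbf E|b_t|)$. By Jensen's inequality, this is $O(t^{1/k})$.

**(ii)** Here $\mathcal V^{(2)}=\{0\}$. Without measurement noise, $x_t$ is observed. Without process noise, it can be computed from past inputs. In either case, use $u_t=y_t^{(1)}-x_t^3$.

**(iii)** Write $r_t=y_t^{(1)}$ and use $u_t=r_t/(1+y_t^2)$. Then

$$x_{t+1}-r_t=\frac{r_t(v_t^2-2y_tv_t)}{1+y_t^2}+w_t.$$

Since $|r_t|\le|y_t|+|x_t-r_t|+|v_t|$, it follows that

$$|x_{t+1}-r_t|\le(1+|x_t-r_t|+|v_t|)(v_t^2+2|v_t|)+|w_t|.$$

The noise $v_t$ is independent of $x_t-r_t$. Thus $a_t=\mathbf E|x_t-r_t|$ satisfies $a_{t+1}\le(\sigma^2+2\sigma)a_t+c$, and is bounded when $\sigma\le1/3$. Finally, $\partial_{(a,b)}F=2axu+b(1+x^2)$ is constant only when $a=b=0$.

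**(iv)** Condition (S) holds because $\mathcal Z_u=\{0\}$, and Assumptions 1–3 are immediate. Fix any policy. For $t\ge1$, let $\mathcal G_t$ be generated by the seed, all upper-layer noises, the states $x_0,\dots,x_{t-1}$, and the outputs $y_0,\dots,y_t$. Given $\mathcal G_t$, the input $u_t$ is fixed and $x_t=m_t+\zeta$, where $m_t$ is fixed and $\zeta\sim N(0,\sigma^2/2)$.

The expression $\inf_c\mathbf E|q(\zeta)-c|$ is a norm on polynomials $q$ of degree at most three, modulo constants. The polynomial $(m_t+\zeta)^3$ has nonconstant terms with coefficients $1$ and $3m_t^2$. By equivalence of norms, some $c_0>0$ satisfies

$$\mathbf E\big[|x_{t+1}|\,\big|\,\mathcal G_t\big]\ge c_0(1+m_t^2)\ge c_0\,\mathbf E[x_t^2\mid\mathcal G_t].$$

By Jensen's inequality, $a_t=\mathbf E[|x_t|\mid\mathcal G_1]$ obeys $a_{t+1}\ge c_0a_t^2$. Moreover, $a_1\ge|m_1|$, and $m_1$ is a nondegenerate Gaussian given the data at time zero. Hence $a_1>2/c_0$ with positive probability. On that event, $c_0a_t\ge2^{2^{t-1}}$. Therefore $\mathbf E|x_t|\to\infty$ while $\mathbf E|y_t^{(1)}|$ stays bounded, and (3) fails. ∎
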